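# Preservation of Log-Supermodularity under Parametric Integration: Exact Conditions on Polyhedral Constraints and a Sharp 9/8 Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Long and Qi used additive mostly-sublattices to describe the constraint sets over which maximization preserves supermodularity. We ask what these sets preserve when the maximum is replaced by an integral. Their condition for supermodular objectives implies that integrals of log-supermodular functions are log-supermodular up to the factor 9/8, in every dimension. This factor is attained, and for sets with regular closed slices the condition is necessary for any finite factor. Their conditions for concave supermodular and for linear objectives give no finite factor. All these losses vanish for nondegenerate systems of linear inequalities when every right-hand side is considered: for each of the three classes of objectives, integration preserves log-supermodularity exactly when maximization preserves supermodularity. As an application, we determine the assemble-to-order systems whose no-stockout probability is log-supermodular for all independent log-concave demands.

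**Key words:** log-supermodularity, additive mostly-sublattice, four functions inequality, optimal transport, assemble-to-order

## 1. Introduction

Log-supermodularity does for integrals what supermodularity does for maxima. It underlies comparative statics under uncertainty (Athey 2002) and, under the name of total positivity, much of the theory of positive dependence (Karlin and Rinott 1980). Many quantities in operations are integrals over a feasible set that moves with a parameter. Service levels, volumes of feasible regions and entropy-regularized value functions are examples. These feasible sets are seldom sublattices.

This paper compares the two operations

$$g(t)=\max\{\varphi(x):x\in\mathcal S_t\},\qquad G(t)=\int_{\mathcal S_t}f(x)\,dx. \tag{1}$$

Here $\mathcal T$ is a sublattice of a Euclidean space, $\mathcal S\subseteq\mathbb R^n\times\mathcal T$, and $\mathcal S_t=\{x:(x,t)\in\mathcal S\}$ is the slice at $t$. If $f=e^{\theta\varphi}$, then under mild conditions $\theta^{-1}\log G$ tends to $g$ as $\theta\to\infty$. A preservation theorem for $G$ is therefore stronger than its counterpart for $g$. The classical tool for $G$ is the following inequality.

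**Theorem 1** (Ahlswede and Daykin 1978, Batty and Bollmann 1980, Karlin and Rinott 1980). *Let $\nu$ be a product of $n$ $\sigma$-finite Borel measures on $\mathbb R$. If nonnegative integrable Borel functions satisfy $f_1(x)f_2(y)\le f_3(x\wedge y)f_4(x\vee y)$ for all $x,y$, then $\int f_1d\nu\int f_2d\nu\le\int f_3d\nu\int f_4d\nu$.*

Theorem 1 handles sublattices. For maximization, Chen, Long and Qi (2021), henceforth CLQ, went well beyond sublattices. Their notions are recalled in Definition 1.

**Theorem 2** (Theorems 6 and 10 and Corollary 4, CLQ). *Let $\mathcal S$ be closed and let the maxima in (1) be well defined. Then $g$ is supermodular for all supermodular $\varphi$ if and only if $\mathcal S$ is an additive mostly-sublattice with $\mathcal W^1$. The same holds for linear $\varphi$ with $\mathcal W^3$. For convex $\mathcal S$, it holds for concave supermodular $\varphi$ with $\mathcal W^2$.*

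Exponentiating the objectives, and allowing the value zero in the first two classes, gives three classes of integrands:

- $\mathcal F^1$, the Borel log-supermodular functions;
- $\mathcal F^2$, the log-concave and log-supermodular functions;
- $\mathcal F^3$, the functions $e^{w^Tx}$.

We say that $\mathcal S$ *has factor $\kappa$ on $\mathcal F^k$* if

$$G(t')\,G(t'')\le\kappa\,G(t'\wedge t'')\,G(t'\vee t'') \tag{2}$$

for all $t',t''\in\mathcal T$ and all $f\in\mathcal F^k$ with finite $G$. Factor 1 means that log-supermodularity is preserved. Our question is which factor an additive mostly-sublattice with $\mathcal W^k$ has on $\mathcal F^k$. We ask it for a single set, and for the family of polyhedra

$$\mathcal S^P_c=\{(x,t):Ax+Bt\le c\},\qquad c\in\mathbb R^m. \tag{3}$$

As in CLQ, we assume that $A$ and $B$ have no zero columns, $A$ has no zero rows, and $B$ has at least two columns. We obtain the following answers.

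(a) Every additive mostly-sublattice with $\mathcal W^1$ and Borel slices has factor $9/8$ on $\mathcal F^1$, and $9/8$ cannot be lowered. Among sets with regular slices, no others have a finite factor.

(b) For $\mathcal W^2$ and $\mathcal W^3$ there is no universal factor, even for convex sets with $n=1$.

(c) For each $k\in\{1,2,3\}$, the polyhedron $\mathcal S^P_c$ has factor 1 on $\mathcal F^k$ for every $c$ if and only if it is an additive mostly-sublattice with $\mathcal W^k$ for every $c$. For $k=3$ we assume that $A$ has full column rank.

| Properties of $f$ | Condition on the constraints | Best factor for a single set | Factor if the condition holds for every $c$ |
|---|---|---|---|
| Log-supermodular in $(x,t)$ | mostly-sublattice | 1 | 1 |
| Log-supermodular | additive, with $\mathcal W^1$ | $9/8$ | 1 |
| Log-concave and log-supermodular | additive, with $\mathcal W^2$ | $\infty$ | 1 |
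| Log-linear | additive, with $\mathcal W^3$ | $\infty$ | 1 |

**Table 1.** Factors in (2). The first row is a direct consequence of Theorem 1.

By (c), the matrix tests developed for optimization also decide questions about probabilities and volumes. For instance, the $3\times2$ submatrix test of CLQ for assemble-to-order (ATO) systems is exactly the test for log-supermodularity of the service level under all independent log-concave demands.

Two lines of work are closest to ours. The first concerns maximization over nonlattice constraints. It includes Gale and Politof (1981), Granot and Veinott (1985), Chen et al. (2013) and CLQ, and continues with Long et al. (2024) and Zhou et al. (2026). CLQ also discuss log-supermodularity, but the operation there is still a maximum.

The second concerns integration. Prékopa (1973) showed that it preserves log-concavity, Efron (1965) treated independent log-concave variables under one sum constraint, and Karlin and Rinott (1980) treated marginals and convolution with log-concave product densities. Cordero-Erausquin and Maurey (2017), Halikias et al. (2021) and Madiman et al. (2025) proved four functions inequalities in which the meet and join are replaced by other prescribed rules. These papers do not characterize constraint sets. In an additive mostly-sublattice the rule is not prescribed and may change from one pair of points to the next, which is why a factor can appear. Our proof of (c) uses mass transport in the manner of McCann (1997) and Madiman et al. (2025), with a cost built from $A$ and $B$.

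Section 2 treats a single set, Section 3 treats polyhedra, and Section 4 applies the results to ATO systems. Section 5 concludes. The proofs are in the appendix.

**Notation and convention.** A function $f\ge0$ is log-supermodular if $f(x)f(y)\le f(x\wedge y)f(x\vee y)$ for all $x,y$. Integrands are finite-valued, and statements about integrals refer to the integrands for which they are finite. A set is *regular* if it is the closure of its interior. We write $x^+=x\vee0$ and $x^-=(-x)\vee 0$. The rows of $A$ and $B$ are $a_i^T$ and $b_i^T$. A *lattice-matrix* has at most one positive and at most one negative entry in each row.

## 2. Main Results for General Sets

Let
$$\mathcal W^1(x',x'')=\{x',x'',x'\wedge x'',x'\vee x''\},\quad \mathcal W^2(x',x'')=\operatorname{Conv}\mathcal W^1(x',x''),\quad \mathcal W^3(x',x'')=\mathbb R^n.$$

**Definition 1** (CLQ). Consider all unordered $t',t''\in\mathcal T$ and all $x'\in\mathcal S_{t'}$, $x''\in\mathcal S_{t''}$. The set $\mathcal S$ is a *mostly-sublattice* if always $x'\wedge x''\in\mathcal S_{t'\wedge t''}$ and $x'\vee x''\in\mathcal S_{t'\vee t''}$. It is an *additive mostly-sublattice with $\mathcal W^k$* if always
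$$x'+x''\in\operatorname{Conv}\big(\mathcal W^k(x',x'')\cap\mathcal S_{t'\wedge t''}\big)+\operatorname{Conv}\big(\mathcal W^k(x',x'')\cap\mathcal S_{t'\vee t''}\big).$$

When the integrand may depend on $t$, integration and maximization need the same condition.

**Proposition 1.** *Let $\mathcal S$ have regular slices. Then $\int_{\mathcal S_t}f(x,t)\,dx$ is log-supermodular for every Borel log-supermodular $f(x,t)$ if and only if $\mathcal S$ is a mostly-sublattice.*

For integrands independent of $t$, the two operations differ.

**Example 1.** Let $\mathcal T=\{0,1\}^2$ and $K_{ij}=[i,i+1]\times[j,j+1]$. Put
$$\mathcal S_{(0,0)}=[0,2]^2,\quad \mathcal S_{(1,1)}=K_{00}\cup K_{11},\quad \mathcal S_{(1,0)}=\mathcal S_{(1,1)}\cup K_{10},\quad \mathcal S_{(0,1)}=\mathcal S_{(1,1)}\cup K_{01}.$$
Take $x'\in\mathcal S_{(1,0)}$ and $x''\in\mathcal S_{(0,1)}$. If one of them lies in $\mathcal S_{(1,1)}$, the points $x',x''$ themselves satisfy Definition 1. Otherwise $x'\wedge x''\in K_{00}$ and $x'\vee x''\in K_{11}$. So $\mathcal S$ is an additive mostly-sublattice with $\mathcal W^1$. For $f=1$, however, $G(1,0)G(0,1)=9$ and $G(0,0)G(1,1)=8$.

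No set and no integrand does worse than this example, in any dimension.

**Theorem 3.** *An additive mostly-sublattice with $\mathcal W^1$ and Borel slices has factor $9/8$ on $\mathcal F^1$, and this constant is best possible. Conversely, if $\mathcal S$ has regular slices and some finite factor on $\mathcal F^1$, then it is an additive mostly-sublattice with $\mathcal W^1$.*

Thus the best factor of a set with regular slices is either at most $9/8$ or infinite, and the CLQ condition separates the two cases. The weaker conditions give no such bound.

**Example 2.** Let $0<\epsilon<1$, $\mathcal T=[\epsilon,1]^2$ and $\mathcal S_t=[l(t),u(t)]$, where $l(t)=t_1-2t_2$ and $u(t)=2t_1-t_2$. Take $t'_1>t''_1$, $t'_2<t''_2$, $x'\in\mathcal S_{t'}$ and $x''\in\mathcal S_{t''}$. Consider the intervals
$$\mathcal S_{t'\wedge t''},\qquad x'+x''-\mathcal S_{t'\vee t''},\qquad \operatorname{Conv}\{x',x''\}.$$
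The first two meet because $l$ and $u$ are linear. Each of them meets the third because, at $t'\wedge t''$ and at $t'\vee t''$, we have $l\le l(t')\le x'$ and $u\ge u(t'')\ge x''$. Hence all three have a common point, and $\mathcal S$ is an additive mostly-sublattice with $\mathcal W^2$ and with $\mathcal W^3$. For $f=1$ we get $G(t)=t_1+t_2$, so (2) requires $\kappa\ge(1+\epsilon)^2/(4\epsilon)$.

## 3. Main Results for Polyhedral Constraints

Example 2 is a polyhedron, so linear constraints alone do not help. What restores exact preservation is the requirement that the condition hold for every right-hand side.

**Theorem 4.** *Let $k\in\{1,2\}$. The polyhedron $\mathcal S^P_c$ has factor 1 on $\mathcal F^k$ for every $c$ if and only if it is an additive mostly-sublattice with $\mathcal W^k$ for every $c$.*

For $k=2$ the proof needs no explicit description of the admissible matrices. Every pair $(A,B)$ that is shown to satisfy the $\mathcal W^2$ condition for every $c$ therefore yields an integral inequality.

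### From linearity to log-supermodularity

If $A$ has dependent columns, every nonempty slice contains a line, and an integrand in $\mathcal F^3$ gives $G(t)\in\{0,\infty\}$. We therefore assume full column rank. A *circuit* of $A$ is a nonzero vector $\lambda$ of minimal support with $\lambda^TA=0$.

**Theorem 5.** *Let $A$ have full column rank. The following statements are equivalent.*

- **S1.** *$\mathcal S^P_c$ is an additive mostly-sublattice with $\mathcal W^3$ for every $c$.*
- **S2.** *For every circuit $\lambda$ of $A$, the row vector $\lambda^TB$ has at most one positive and at most one negative entry.*
- **S3.** *$\mathcal S^P_c$ has factor 1 on $\mathcal F^3$ for every $c$.*
- **S4.** *The function $t\mapsto\int\prod_{i=1}^m\rho_i(a_i^Tx+b_i^Tt)\,dx$ is log-supermodular for all log-concave $\rho_1,\dots,\rho_m:\mathbb R\to[0,\infty)$.*

The equivalence of S1 and S2 restates Theorem 12 of CLQ. The new statements are S3 and S4. Taking $f=1$ in S3 shows that, under S2, bounded slices have log-supermodular volume.

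As an illustration, consider a directed graph in which every arc lies on a cycle, with cycles taken regardless of direction. Two arcs are *in series* if no simple cycle traverses one forward and the other backward. Gale and Politof (1981) and Granot and Veinott (1985) showed that the bounds on two such arcs are complements in circulation problems. The same holds for volumes.

**Corollary 1.** *Impose finite lower and upper bounds on all arcs of such a graph, and let two arcs be in series. The volume of the polytope of feasible circulations, measured in the space of circulations, is log-supermodular in the four bounds on these two arcs.*

## 4. An Application on ATO Systems

An ATO system makes $n$ products from $m\ge2$ components. One unit of product $j$ uses $a_{ij}\ge0$ units of component $i$, and $A=(a_{ij})$ has no zero row or column. Given component inventories $y$ and a random demand $\xi\in\mathbb R^n_+$, the service level is
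$$\pi(y)=\mathbb P(A\xi\le y).$$
When $\pi$ is log-supermodular, stocking more of one component increases the relative gain in service from stocking another. The maximizers of $\log\pi(y)-h^Ty$ then decrease in the cost vector $h$, in the strong set order (Topkis 1998).

**Theorem 6.**

1. *The function $\pi$ is log-supermodular for all independent demands with log-concave densities if and only if every $3\times2$ submatrix of $A$ has two linearly dependent rows.*
2. *If $m=2$, then $\pi$ is log-supermodular for every log-concave and log-supermodular joint demand density.*

The condition in the first part is the one that CLQ obtain for supermodularity of the optimal allocation profit in their Theorem 15. So the same systems have complementary components for profit and for service. Their examples carry over.

- **M systems and proportional chained systems** satisfy the condition. Their service levels are log-supermodular for all independent log-concave demands.
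- **W systems** with at least two products violate it. The proof gives independent truncated exponential demands for which the service level is not log-supermodular.

## 5. Extension and Conclusion

Additive mostly-sublattices were defined for maximization, but they also govern integration. For a single set, the $\mathcal W^1$ condition gives log-supermodularity up to the sharp factor $9/8$. For linear constraints considered with every right-hand side, each of the three conditions is equivalent to exact preservation, under the nondegeneracy assumptions above.

The proof of the $9/8$ bound works for every product measure, so the bound also holds for sums over $\mathbb Z^n$. For $k=2$ and $k=3$ the function $G$ is also log-concave (Prékopa 1973), so it can serve as the integrand of a further step under the $\mathcal W^2$ condition. We have not characterized the individual sets that have factor exactly 1. We also do not claim that log-supermodularity of volumes alone implies S2.

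## Appendix

Inequality (2) is trivial for ordered $t',t''$, so we consider only unordered pairs. For a compact set $V$, let $V_\epsilon$ be its closed $\epsilon$-neighborhood in the sup norm. If $V$ is a sublattice then so is $V_\epsilon$, because $\wedge$ and $\vee$ are nonexpansive in that norm.

### Proof for Proposition 1

For sufficiency, apply Theorem 1 to the functions $f(\cdot,t)\mathbf 1_{\mathcal S_t}$ at $t',t'',t'\wedge t''$ and $t'\vee t''$.

For necessity, let $V$ consist of $(x',t'),(x'',t'')\in\mathcal S$ and their meet and join, and let $f=\mathbf 1_{V_\epsilon}$. By regularity, the integrals at $t'$ and $t''$ are positive. Hence so are those at $t'\wedge t''$ and $t'\vee t''$. For all small $\epsilon$, the closed set $\mathcal S_{t'\wedge t''}$ therefore comes within $\epsilon$ of $x'\wedge x''$, and so it contains this point. The join is treated in the same way. Q.E.D.

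### Proof for Theorem 3

Example 1 shows sharpness. For the bound, write $P,Q,C,D$ for the slices at $t',t'',t'\wedge t'',t'\vee t''$, and put $|E|=\int_Ef(x)\,dx$. Integrals in Steps 2–4 are taken against $f(x)\,dx$. We must show that $|P||Q|\le\frac98|C||D|$.

**Step 1: Three kinds of pairs.** Call two points *separated* if one lies in $C$ and the other lies in $D$. Let $x\in P$, $y\in Q$ and $V=\mathcal W^1(x,y)$. The reflection $s(v)=x+y-v$ maps $V$ to itself. Definition 1 says that the convex hulls of $V\cap C$ and $s(V\cap D)$ meet.

If these two sets share a point, then $x,y$ are separated or $x\wedge y,x\vee y$ are separated. If they are disjoint, then $V$ must be the vertex set of a nondegenerate parallelogram, and the two sets must be its diagonals. This gives two facts.

- **(F1)** Ordered points $x\in P$, $y\in Q$ are separated. In particular, $P\cap Q\subseteq C\cap D$.
- **(F2)** If $x\in P$ and $y\in Q$ are not separated, then either $x\wedge y,x\vee y$ are separated, or $x,y$ both lie in one of $C,D$ and $x\wedge y,x\vee y$ both lie in the other.

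Let $P_0=P\setminus(C\cup D)$ and $Q_0=Q\setminus(C\cup D)$. If $x\in P_0$ or $y\in Q_0$, the first alternative in (F2) holds.

**Step 2: Rectangles.** Let $U\subseteq P$ and $V\subseteq Q$ be Borel sets such that no pair in $U\times V$ is separated. Let $M$ and $J$ be the sets of meets and joins of these pairs, and let $Z=M\cup J$. By (F2), $Z\subseteq C\cup D$.

The sets $M$ and $J$ are disjoint. Indeed, $x\wedge y=\bar x\vee\bar y$ would give $\bar y\le x$, contrary to (F1). They are continuous images of Borel sets, so they are measurable and Theorem 1 applies to Borel supersets of equal measure. Suppose that bounded Borel weights $\eta,h\ge0$ satisfy $\eta(y)\le h(x\wedge y)h(x\vee y)$ on $U\times V$. Then

$$|U|\int_V\eta\le\int_Mh\int_Jh\le\frac14\Big(\int_Zh\Big)^2. \tag{4}$$

If $U\subseteq P_0$ or $V\subseteq Q_0$, we may take $\eta=1$ and $h=\lambda\mathbf 1_C+\lambda^{-1}\mathbf 1_D$. Minimizing over $\lambda>0$ gives

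$$|U||V|\le|Z\cap C|\,|Z\cap D|. \tag{5}$$

Each point of $Z$ is ordered with a point of $U$ and with a point of $V$. By (F1), $Z$ therefore avoids $Q$ if $U\subseteq P_0$, and avoids $P$ if $V\subseteq Q_0$.

Facts (F1) and (F2) are symmetric in $P,Q$ and in $C,D$. So assume that $0<|Q|\le|P|$ and $|D|\le|C|$.

**Step 3: If $|Q|\le|D|$, then $|P||Q|\le|C||D|$.** We first prove a claim that does not use the ordering of the four masses.

*Claim. If $|P_0|\ge|Q_0|$, then every continuous path in $[0,1]^2$ from $(0,0)$ to $(1,1)$ contains a point $(p,q)$ with*
$$pq|P|+|Q|\le p|C|+q|D|. \tag{6}$$

Let $\eta=(1-p\mathbf 1_C)(1-q\mathbf 1_D)$. The quantity $\int_Q\eta-pq|P_0|$ equals $|Q|$ at $(0,0)$ and $|Q_0|-|P_0|$ at $(1,1)$. Choose $(p,q)$ on the path where it vanishes. Let
$$h=p\mathbf 1_C+q\mathbf 1_D-pq\mathbf 1_P\quad\text{on }(C\cup D)\setminus Q,\qquad h=0\text{ elsewhere}.$$

Take $x\in P_0$ and $y\in Q$, and label their meet and join as $z\in C$ and $z'\in D$. Neither lies in $Q$. If $z\notin P$ or $z\in D$, then $h(z)\ge p$. If $z\in P\setminus D$, then $h(z)=p(1-q)$, and (F1) applied to $z,y$ forces $y\in D$. Thus $h(z)\ge p(1-q\mathbf 1_D(y))$. Likewise $h(z')\ge q(1-p\mathbf 1_C(y))$.

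Hence (4) applies to $P_0\times Q$ with the weight $pq\,\eta$. Since $pq|P_0|=\int_Q\eta$, it gives
$$pq|P_0|+\int_Q\eta\le\int h=p|C\setminus Q|+q|D\setminus Q|-pq\big(|P|-|P_0|-|P\cap Q|\big).$$
By (F1), $\int_Q\eta\ge|Q|-p|Q\cap C|-q|Q\cap D|+pq|P\cap Q|$. Substituting this bound proves (6).

Now suppose that $|P_0|\ge|Q_0|$. Use the path made of two segments that meet at $(|Q|/|C|,|Q|/|D|)$. On it, $(p|C|-|Q|)(q|D|-|Q|)\ge0$. Inequality (6) fails at the origin, so $pq>0$, and
$$pq|P||Q|\le|Q|\big(p|C|+q|D|-|Q|\big)=pq|C||D|-(p|C|-|Q|)(q|D|-|Q|)\le pq|C||D|.$$

If $|P_0|<|Q_0|$, apply the claim with $P$ and $Q$ exchanged. It gives $p,q\in[0,1]$ with $pq|Q|+|P|\le p|C|+q|D|$. Therefore
$$|P||Q|\le|C||D|-(|D|-p|Q|)(|C|-q|Q|)\le|C||D|.$$

**Step 4: The case $|Q|>|D|$.** Define
$$\alpha=|P|-|D|>0,\qquad\beta=|Q|-|D|>0,\qquad\Delta=|P||Q|-|C||D|,$$
$$P_1=P\setminus D,\qquad Q_1=Q\setminus D,\qquad R=C\setminus\big(P_1\cup Q_1\cup(P\cap Q)\big),$$
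$$\sigma_P=|D\setminus P|,\qquad\sigma_Q=|D\setminus Q|,\qquad\sigma_0=|D\setminus(P\cup Q)|.$$
Then $|P_1|=\alpha+\sigma_P$, $|Q_1|=\beta+\sigma_Q$ and $\sigma_P+\sigma_Q+|P\cap Q|=|D|+\sigma_0$. The set $C$ is the disjoint union of $R$, $P_1\setminus P_0$, $Q_1\setminus Q_0$ and $P\cap Q$. It follows that

$$\Delta=\alpha\beta-|D|\big(|R|+\sigma_0-|P_0|-|Q_0|\big). \tag{7}$$

No pair in $P_1\times Q_1$ is separated. By (F1), the set $Z$ of any subrectangle therefore avoids $P_1\cup Q_1$. Applying (5) to $P_0\times Q_1$, $P_1\times Q_0$ and $P_0\times Q_0$ gives
$$|P_0||Q_1|\le|R|\sigma_Q,\qquad|P_1||Q_0|\le|R|\sigma_P,\qquad|P_0||Q_0|\le|R|\sigma_0.$$

Put $\gamma=|R||D|/(|P_1||Q_1|)$. If $|R|>0$, let $\tau_Q=|P_0||Q_1|/|R|\le\sigma_Q$ and $\tau_P=|P_1||Q_0|/|R|\le\sigma_P$. The third inequality above says that $|D|\sigma_0\ge\gamma\tau_P\tau_Q$. Hence
$$|D|\big(|R|+\sigma_0-|P_0|-|Q_0|\big)\ge\gamma\,(|P_1|-\tau_P)(|Q_1|-\tau_Q)\ge\gamma\alpha\beta.$$
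If $|R|=0$, then $|P_0|=|Q_0|=\gamma=0$. In both cases (7) yields

$$\Delta\le(1-\gamma)\alpha\beta. \tag{8}$$

Finally consider $P_1\times Q_1$ itself. By (F2), at least one of the meet and join of each pair lies in $D$. Moreover $Z\setminus D\subseteq R$. For $0<\lambda\le1$, apply (4) with $\eta=1$, $h=\lambda^{-1}$ on $D$ and $h=\lambda$ off $D$. This gives
$$4|P_1||Q_1|\le\big(\lambda|R|+\lambda^{-1}|D|\big)^2.$$
If $|R|\ge|D|$, minimizing over $\lambda$ gives $\gamma\ge1$, and so $\Delta\le0$. Otherwise $\lambda=1$ gives
$$(1-\gamma)|P_1||Q_1|\le\tfrac14(|D|-|R|)^2\le\tfrac14|D|^2.$$

Suppose that $\Delta>0$. Since $\alpha\beta\le|P_1||Q_1|$, inequality (8) implies both $\Delta\le\alpha\beta$ and $\Delta\le|D|^2/4$. Therefore
$$|P||Q|=(|D|+\alpha)(|D|+\beta)\ge\big(|D|+\sqrt{\alpha\beta}\big)^2\ge9\Delta,$$
which is the bound $|P||Q|\le\frac98|C||D|$.

**Step 5: The converse.** Fix $x'\in\mathcal S_{t'}$, $x''\in\mathcal S_{t''}$ and $w\in\mathbb R^n$. Let $V=\mathcal W^1(x',x'')$ and $f=e^{\theta w^Tx}\mathbf 1_{V_\epsilon}\in\mathcal F^1$.

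By regularity, every neighborhood of $x'$ meets $\mathcal S_{t'}\cap V_\epsilon$ in positive measure. So $\liminf_{\theta\to\infty}\theta^{-1}\log G(t')\ge w^Tx'$, and similarly for $t''$. Also $G(t)\le\operatorname{vol}(V_\epsilon)\exp(\theta\max_{\mathcal S_t\cap V_\epsilon}w^Tx)$. Letting $\theta\to\infty$ in (2) gives

$$w^T(x'+x'')\le\max_{\mathcal S_{t'\wedge t''}\cap V_\epsilon}w^Tx+\max_{\mathcal S_{t'\vee t''}\cap V_\epsilon}w^Tx, \tag{9}$$

and both sets are nonempty. By compactness, (9) persists at $\epsilon=0$. Since $w$ is arbitrary, the separation theorem gives the condition in Definition 1. Q.E.D.

### Proof for Theorem 4

**Necessity.** Fix $c$, and let $x',x''$ lie in the slices of $\mathcal S^P_c$ at $t',t''$. Repeat Step 5 above with $V=\mathcal W^k(x',x'')$ and the polyhedron $\mathcal S^P_{c+\epsilon\mathbf 1}$, in whose slices $x'$ and $x''$ are interior points. The set $\mathcal W^2(x',x'')$ is a convex sublattice, so the test function belongs to $\mathcal F^k$ in both cases. As $\epsilon\downarrow0$, the compact sets in (9) decrease to the intersections of $V$ with the slices of $\mathcal S^P_c$. The conclusion follows as before.

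**Sufficiency for $k=1$.** By Theorem 7 of CLQ, one of two cases occurs.

In the first case, $(A|B)$ or $(-A|B)$ is a lattice-matrix. After replacing $x$ by $-x$ if needed, which preserves $\mathcal F^1$, the polyhedron is a sublattice. Theorem 1 then applies.

In the second case, the rows $I=\{i:b_i\ne0\}$ satisfy $A_I=ed^T$ for some vectors $e,d$ such that $(e|B_I)$ is a lattice-matrix. Let $\nu$ be the image, under $x\mapsto d^Tx$, of the measure $f(x)\,dx$ restricted by the rows outside $I$. Then $G(t)=\nu\{r:er+B_It\le c_I\}$. These intervals are the slices of a sublattice. Apply Theorem 1 on $\mathbb R$, with $\nu$ restricted to the union of the four intervals concerned.

**Sufficiency for $k=2$.** This is Lemma 2 below, with $\rho_i=\mathbf 1_{(-\infty,c_i]}$. Q.E.D.

### Proof for Theorem 5

**S1 ⇔ S2.** Theorem 12 of CLQ states that S1 holds if and only if, for every invertible row submatrix $A_I$ and every $i\notin I$, the vector $b_i^T-a_i^TA_I^{-1}B_I$ has no two nonzero entries of the same sign. Up to scaling, these are exactly the vectors $\lambda^TB$ for circuits $\lambda$.

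**S1 ⇒ S4.** This is Lemma 2 with $k=3$ and $f=1$.

**S4 ⇒ S3.** Write $w=A^T\mu$ and take $\rho_i(r)=e^{\mu_ir}\mathbf 1_{\{r\le c_i\}}$. The integral in S4 equals $e^{\mu^TBt}G(t)$.

**S3 ⇒ S1.** Let $w=A^T\mu$ with $\mu>0$. Since $A$ has full column rank, $e^{w^Tx}$ is integrable on every slice, and the superlevel sets of $w^Tx$ in a slice are compact. For $\theta\ge1$,
$$\int_{\mathcal S_t}e^{\theta w^Tx}dx\le\exp\Big((\theta-1)\max_{\mathcal S_t}w^Tx\Big)\int_{\mathcal S_t}e^{w^Tx}dx.$$
The necessity argument for Theorem 4 therefore gives (9) for $\mathcal S^P_c$ with $V_\epsilon$ replaced by $\mathbb R^n$, and both slices are nonempty.

The support function of a nonempty slice is continuous on the cone $\{A^T\mu:\mu\ge0\}$ and infinite outside it. So the inequality holds for all $w$. Hence $x'+x''$ lies in the polyhedron $\mathcal S_{t'\wedge t''}+\mathcal S_{t'\vee t''}$. Q.E.D.

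### Proof for Corollary 1

Choose coordinates $x$ on the space of circulations. Each arc contributes two opposite rows to $A$, and $A$ has full column rank. A circuit either consists of the two rows of one arc, or takes one row from each arc of a minimal cut.

In the first case, $\lambda^TB$ is zero or has two entries of opposite signs. In the second case, $\lambda^TB$ has one nonzero entry for each distinguished arc in the cut, and its sign records the direction in which that arc crosses. The two sides of a minimal cut are connected. If both arcs crossed in the same direction, a simple cycle would traverse one forward and the other backward. So S2 holds, and S3 with $f=1$ proves the claim. Q.E.D.

### Proof for Theorem 6

**Part 1.** Stack the matrices $A,I_n,-I_n$ to form $A^\circ$, and stack $-I_m,0,0$ to form $B^\circ$. Statement S2 for $(A^\circ,B^\circ)$ says that $\lambda_i\lambda_j\le0$ for every circuit $\lambda$ of $A^\circ$ and all distinct $i,j\le m$. We show that this is the stated condition on $A$.

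Suppose that a $3\times2$ submatrix has pairwise independent rows. Its three rows, together with the unit rows for the other columns, have a dependency that is unique up to scaling. This dependency is a circuit involving all three rows, and two of their coefficients have the same sign.

Conversely, assume the condition, and let a circuit contain $k+1\ge2$ rows of $A$. Delete the columns whose unit rows occur in the circuit. By minimality, the remaining part of these $k+1$ rows has a unique dependency up to scaling, with full support. So it contains a $(k+1)\times k$ submatrix of rank $k$ with the same dependency. Lemma 11 of CLQ states that, for $k\ge2$, such a nonnegative matrix has two dependent rows if each of its $3\times2$ submatrices does. This contradicts full support, so $k=1$. Nonnegativity of $A$ then forces the two coefficients to have opposite signs.

If the condition holds, apply S4. Use $\mathbf 1_{(-\infty,0]}$ for the rows of $A$, the demand densities for the rows of $I_n$, and the constant 1 for the rows of $-I_n$.

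If it fails, S3 fails. So for some $w,l,u$ and $c^0$, the integral of $e^{w^Tx}$ over $\{l\le x\le u,\ Ax\le c^0+t\}$ is not log-supermodular in $t$. Necessarily $l_j<u_j$ for all $j$. After translating $x$ and $t$, we may assume that $l\ge0$ and $c^0=0$. The integral is then a constant multiple of $\pi(t)$ for independent truncated exponential demands.

**Part 2.** Let $m=2$ and $B=-I_2$. Then $B$ is a lattice-matrix and $B^{-1}A\le0$. By Proposition 2 of CLQ, $\mathcal S^P_c$ is an additive mostly-sublattice with $\mathcal W^2$ for every $c$. Apply Theorem 4 with $k=2$. Q.E.D.

### Auxiliary lemmas

Given functions $\omega_1,\omega_2$ on $\mathbb R^n$, call $(u,v)$ *efficient* if it minimizes $\omega_1(u)+\omega_2(v)$ among all pairs with the same sum.

**Lemma 1.** *Let $\omega_1,\omega_2:\mathbb R^n\to\mathbb R$ be convex with bounded sublevel sets. Let $f_1,\dots,f_4:\mathbb R^n\to[0,\infty)$ be Lebesgue integrable, and suppose that*
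$$f_1(x)f_2(x+u+v)\le f_3(x+u)f_4(x+v) \tag{10}$$
*for all $x$ and all efficient $(u,v)$. Then $\int f_1\int f_2\le\int f_3\int f_4$.*

**Proof.** We may assume that $\int f_1$ and $\int f_2$ are positive.

*Smooth costs.* First let $\omega_1,\omega_2$ be smooth and strongly convex, and let all four functions be Borel. Suppose that $f_1,f_2$ vanish outside compact sets $X,Y$. Here $f_3,f_4$ may take the value $\infty$, and (10) is needed only when $x\in X$ and $x+u+v\in Y$.

Let $\Phi_i$ be the convex conjugate of $\omega_i$. The infimal convolution $\omega$ of $\omega_1$ and $\omega_2$ is the conjugate of $\Phi_1+\Phi_2$. All these functions are $C^2$ with positive definite Hessians. The efficient pairs are the pairs $(\nabla\Phi_1(\zeta),\nabla\Phi_2(\zeta))$ with $\zeta\in\mathbb R^n$.

Let $\mu_i$ be the probability measure with density proportional to $f_i$, for $i=1,2$. Apply Kantorovich duality with the cost $\omega(y-x)$ (Villani 2009, Theorem 5.10). It gives a continuous function $\chi$ on $Y$ and a coupling of $\mu_1,\mu_2$ concentrated on the pairs $(x,y)$ for which $y$ attains
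$$\psi(x)=\max_{y\in Y}\{\chi(y)-\omega(y-x)\}.$$

The function $\psi$ is locally semiconvex. By Alexandrov's theorem (Villani 2009, Theorem 14.25), there is a Borel set $\Sigma\subseteq\{f_1>0\}$ of full $\mu_1$-measure on which $\psi$ has a second-order expansion and $\nabla\psi$ is differentiable relative to $\Sigma$. For $x\in\Sigma$, put $\zeta=\nabla\psi(x)$, $M=\nabla^2\psi(x)$ and $H_i=\nabla^2\Phi_i(\zeta)$. The first- and second-order conditions in $x$ show that the maximizer is
$$T(x)=x+\nabla\Phi_1(\zeta)+\nabla\Phi_2(\zeta),\qquad\text{and that}\qquad M+(H_1+H_2)^{-1}\succeq0.$$
So $T$ maps $\mu_1$ to $\mu_2$. Define $T_i(x)=x+\nabla\Phi_i(\zeta)$. The Jacobian determinants of $T$ and $T_i$ are $J=\det(I+(H_1+H_2)M)\ge0$ and $J_i=\det(I+H_iM)$. The area formula holds for these maps on $\Sigma$ (Federer 1969, 3.1.8 and 3.2.5).

For Borel $E\subseteq\Sigma$ we have $\mu_1(E)\le\mu_2(T(E))\le\int_Ef_2(T)J\big/\int f_2$. Thus

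$$f_2(T(x))\,J(x)\ge f_1(x)\,\frac{\int f_2}{\int f_1}\quad\text{a.e. on }\Sigma. \tag{11}$$

In particular $J>0$ almost everywhere on $\Sigma$, and so $M+(H_1+H_2)^{-1}\succ0$ there.

At such a point, let $H=rH_1+sH_2$ with $r,s\in[0,1]$. Unless $r=s=0$, we have $H^{-1}+M\succ0$. Hence $L(r,s)=\log\det(I+HM)$ is smooth on $[0,1]^2$. The matrix $W=M(I+HM)^{-1}$ is symmetric, and
$$\partial_rL=\operatorname{tr}(H_1W),\qquad\partial_s\partial_rL=-\operatorname{tr}(H_1WH_2W)\le0.$$
Integrating over the unit square gives

$$J_1J_2\ge J,\qquad J_1,J_2>0. \tag{12}$$

Next, $T_1$ is injective on $\Sigma$. Suppose that $T_1(x)=T_1(\bar x)=z$, and put $y=T(x)$, $\bar y=T(\bar x)$. Then
$$\begin{aligned}
\omega(y-x)+\omega(\bar y-\bar x)&\le\omega(\bar y-x)+\omega(y-\bar x)\\
&\le\omega_1(z-x)+\omega_2(\bar y-z)+\omega_1(z-\bar x)+\omega_2(y-z)\\
&=\omega(y-x)+\omega(\bar y-\bar x).
\end{aligned}$$
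The first inequality comes from the definition of $\psi$. Equality holds throughout, so $(z-x,\bar y-z)$ is efficient. Hence $\nabla\omega_1(z-x)=\nabla\omega_2(\bar y-z)=\nabla\omega_1(z-\bar x)$, which gives $x=\bar x$. By symmetry, $T_2$ is injective as well.

The area formula, the Cauchy–Schwarz inequality and (10)–(12) now give
$$\int f_3\int f_4\ge\Big(\int_\Sigma\sqrt{f_3(T_1)f_4(T_2)J_1J_2}\Big)^2\ge\Big(\int_\Sigma\sqrt{f_1\,f_2(T)\,J}\Big)^2\ge\int f_1\int f_2.$$

*General costs.* We use the Vitali–Carathéodory theorem (Rudin 1987, Theorem 2.25). With an arbitrarily small change in the integrals, replace $f_1,f_2$ by nonnegative bounded upper semicontinuous minorants with compact supports $X,Y$. Likewise replace $f_3,f_4$ by strictly larger lower semicontinuous functions. The set $O$ of triples $(x,u,v)$ at which (10) holds strictly is now open, and it contains every triple with $(u,v)$ efficient.

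Let $\omega_i^\epsilon$ be a symmetric mollification of $\omega_i$ at scale $\epsilon$, plus $\epsilon\|\cdot\|_2^2$. It is smooth and strongly convex, it dominates $\omega_i$, and it converges to $\omega_i$ locally uniformly. Consider the triples with $x\in X$, $x+u+v\in Y$ and $(u,v)$ efficient for $\omega_1^\epsilon,\omega_2^\epsilon$. They stay bounded as $\epsilon\downarrow0$, because
$$\omega_1(u)+\omega_2(v)\le\omega_1^\epsilon(u+v)+\omega_2^\epsilon(0).$$
Their limit points are efficient for $\omega_1,\omega_2$ and so lie in $O$. For small $\epsilon$, all these triples therefore lie in $O$, and the smooth case applies. Q.E.D.

Quadratic costs in Lemma 1 give the four functions inequality of Cordero-Erausquin and Maurey (2017, Proposition 1.2). The next lemma chooses costs whose efficient pairs respect the constraints.

**Lemma 2.** *Let $k\in\{2,3\}$, and let $A$ have full column rank if $k=3$. Suppose that $\mathcal S^P_c$ is an additive mostly-sublattice with $\mathcal W^k$ for every $c$. For $f\in\mathcal F^k$ and log-concave $\rho_i:\mathbb R\to[0,\infty)$, put $F(x,t)=f(x)\prod_i\rho_i(a_i^Tx+b_i^Tt)$. Then $\int F(x,t)\,dx$ is log-supermodular in $t$.*

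**Proof.** Fix unordered $t',t''$ and put $\delta=t''-t'$, so that $t'\vee t''=t'+\delta^+$ and $t'\wedge t''=t'-\delta^-$. Let $N(u)=\|u^+\|_2+\|u^-\|_2$ if $k=2$, and let $N=0$ if $k=3$. Define
$$\omega_1(u)=\|Au+B\delta^+\|_1+N(u),\qquad\omega_2(v)=\|Av-B\delta^-\|_1+N(v).$$
These functions are convex with bounded sublevel sets. If $u+v=d$, the triangle inequality gives

$$\omega_1(u)+\omega_2(v)\ge\|Ad+B\delta\|_1+N(d). \tag{13}$$

Equality holds in (13) exactly when the following two conditions hold.

- **(E1)** For each $i$, the $i$th entries of $Au+B\delta^+$ and $Av-B\delta^-$ do not have opposite signs.
- **(E2)** $u\in\mathcal W^k(0,d)$.

Condition (E1) is the equality case for the $\ell_1$ norm, and (E2) is void for $k=3$. For $k=2$, note that $\mathcal W^2(0,d)=\{\lambda_1d^+-\lambda_2d^-:\lambda_1,\lambda_2\in[0,1]\}$, and that
$$\|d^\pm\|_2\le\|u^\pm+v^\pm\|_2\le\|u^\pm\|_2+\|v^\pm\|_2.$$
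Equality here means that $d^\pm=u^\pm+v^\pm$ with both summands nonnegative multiples of $d^\pm$. This is (E2).

We claim that equality in (13) is attained for every $d$. Choose $c=(Ad+B\delta)^+$, so that $(0,0)$ and $(d,\delta)$ belong to $\mathcal S^P_c$. The sets in Definition 1 are convex. Hence there are $u,v\in\mathcal W^k(0,d)$ with
$$u+v=d,\qquad Au+B\delta^+\le c,\qquad Av-B\delta^-\le c.$$
Two real numbers that are each at most the positive part of their sum cannot have opposite signs. So (E1) and (E2) hold for this pair. This proves the claim, and it follows that *every* efficient pair satisfies (E1) and (E2).

Let $(u,v)$ be efficient and let $d=u+v$. A log-concave function on $\mathbb R$ satisfies $\rho(r)\rho(r+e+e')\le\rho(r+e)\rho(r+e')$ whenever $ee'\ge0$. By (E1), this applies to every factor $\rho_i$.

We also have $f(x)f(x+d)\le f(x+u)f(x+v)$. For $k=3$ this is an identity. For $k=2$, assume that the left side is positive, and write $u=\lambda_1d^+-\lambda_2d^-$. Exchanging $u$ and $v$ in this inequality if needed, assume that $\lambda_1\ge\lambda_2$. Then
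$$x+u=(1-\lambda_1)x+\lambda_2(x+d)+(\lambda_1-\lambda_2)(x+d^+),$$
$$x+v=\lambda_2x+(1-\lambda_1)(x+d)+(\lambda_1-\lambda_2)(x-d^-).$$
The points $x+d^+$ and $x-d^-$ are the join and meet of $x$ and $x+d$. Concavity of $\log f$, followed by its supermodularity, gives the inequality.

Multiplying the factors, we obtain
$$F(x,t')\,F(x+u+v,t'')\le F(x+u,t'\vee t'')\,F(x+v,t'\wedge t'')$$
for all $x$ and all efficient $(u,v)$. Lemma 1 completes the proof. Q.E.D.
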